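# Exact prediction regions characterize linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smooth parametric regression models in which an efficient joint predictive distribution, Bayesian or not, can give prediction regions with exactly their nominal coverage. Up to monotone transformations of the labels, they are built from linear regression with known noise distributions and one exceptional Möbius family. In every other model, each efficient predictor with the usual asymptotic expansion has a coverage error asymptotically at least $c/N^2$ on regions for three test labels (two in the IID case). Here $N$ is the size of the training set, and $c>0$ does not depend on the predictor.

## 1. Introduction

Consider labels generated by

$$y_n=\beta\cdot x_n+\sigma\xi_n,\tag{1}$$

where the instances $x_n$ are fixed and the $\xi_n$ are IID with a known distribution. McCullagh, Vovk, Nouretdinov, Devetyarov, and Gammerman [13] construct prediction intervals for this model that have exactly the nominal coverage for all $(\beta,\sigma)$, even conditionally on invariant events such as earlier errors. Their pivotal method, which descends from Fisher [8] and Lawless [11], rests on a group of transformations. We ask which models allow such a guarantee when the method of prediction is not prescribed.

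A suitable group is known to be sufficient [7, 15]. Without one, coverage errors can be reduced by bootstrap calibration [2] or by asymptotic corrections [1, 4]. Much less is known about necessity. Lindley [12] showed that a one-dimensional fiducial distribution is a posterior only in a transformed location model. Datta et al. [6] and Sweeting [16] studied priors that remove the $1/N$ term of the coverage error, and Sweeting suggested that they are rare outside transformation models. These results concern Bayesian procedures. We know of no earlier theorem that derives a group from the validity of a general predictor.

Our main result, Theorem 1, does this for any number of parameters. In Section 2 we attach to a $d$-parameter model a linear space $\mathcal W$ of dimension at least $d$. If $\dim\mathcal W>d$, every predictor that is a standard $1/N$ correction of the maximum likelihood plug-in has a coverage error of order at least $N^{-2}$ (Section 3). This includes Bayesian predictors under the usual conditions (Appendix A). If $\dim\mathcal W=d$, the model belongs to a short explicit list, and the pivotal method has no coverage error at all (Section 4). For example, the model (1) cannot be given a genuinely nonlinear mean or an unknown shape parameter for the noise (Section 5). Section 6 restates the result in terms of independent errors.

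## 2. The quantile forms

Let $\Theta\subseteq\mathbb R^d$ be open and connected. Instances $x$ range over an arbitrary set; the *IID case* is that of a single instance. Under $P_\theta$ all labels are independent, and the label of $x$ has distribution function $F_\theta(y\mid x)$. We assume that:

- $F_\theta(y\mid x)$ is infinitely differentiable in $(\theta,y)\in\Theta\times\mathbb R$ and has a positive density $f_\theta(y\mid x)$;
- any two values of $\theta$ give different distributions for some instance;
- no quantile $q_\theta(u\mid x)$, $u\in(0,1)$, is constant in $\theta$.

The training instances $x_1,x_2,\dots$ form a fixed sequence. Let $S_N$ be the score and $I_N$ the Fisher information of the first $N$ labels. We assume that $I_N$ is continuously differentiable and that $I_N/N$ converges, with its first derivatives and uniformly on compact sets, to a positive definite matrix $g(\theta)$. Continuity of the information gives differentiability in quadratic mean ([17], Lemma 7.6). Hence, for every bounded statistic $Z$,

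$$\partial_\theta\mathbb E_\theta Z=\mathbb E_\theta(S_NZ).\tag{2}$$

The *quantile form* of $x$ at level $u$ is the one-form (covector field) on $\Theta$ given by

$$\mu_{x,u}(\theta):=\partial_\theta F_\theta(y\mid x)\big|_{y=q_\theta(u\mid x)},$$

with $\mu_{x,0}=\mu_{x,1}:=0$. These quantities appear in [6, 16]. Let $\mathcal W$ be the space of their linear combinations with *constant* coefficients. For $\alpha,\lambda\in\mathcal W$ put $\langle\alpha,\lambda\rangle:=\alpha\cdot g^{-1}\lambda$, which is a function of $\theta$. Let $V_\alpha$ be the vector field $g^{-1}\alpha$, acting on functions of $\theta$ by differentiation.

**Lemma 1.** *For every $\theta$ and $n_0$, the vectors $\mu_{x_n,u}(\theta)$ with $n\ge n_0$ and $u\in(0,1)$ span $\mathbb R^d$. In particular, $\dim\mathcal W\ge d$.*

*Proof.* If $X\in\mathbb R^d$ is orthogonal to all of them, the labels with $n\ge n_0$ have zero score in the direction $X$. Then $X\cdot I_NX$ is bounded, so $X\cdot gX=0$ and $X=0$. □

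The next proof uses the permutation argument familiar from the uniqueness of the Levi-Civita connection.

**Lemma 2.** *If $V_\alpha\langle\lambda,\nu\rangle+V_\lambda\langle\alpha,\nu\rangle=0$ for all quantile forms $\alpha,\lambda,\nu$, then $\dim\mathcal W=d$.*

*Proof.* The trilinear expression $\Gamma(\alpha,\lambda,\nu):=V_\alpha\langle\lambda,\nu\rangle$ on $\mathcal W$ is antisymmetric in its first two arguments and symmetric in its last two. A cyclic shift of the arguments therefore changes its sign. Three shifts give $\Gamma=-\Gamma$, so $\Gamma=0$.

By Lemma 1 the $V_\alpha$ span every tangent space, and hence every $\langle\lambda,\lambda\rangle$ is constant on $\Theta$. An element of $\mathcal W$ that vanishes at one point thus vanishes everywhere, which gives $\dim\mathcal W\le d$. □

## 3. A lower bound on the coverage error

Fix test instances $w_1,\dots,w_m$, not necessarily distinct, with labels $Y_1,\dots,Y_m$. A *predictor* maps each training set measurably to a probability measure $Q=Q_N$ on $\mathbb R^m$ with continuous marginals. It may use random numbers independent of the data.

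The *quantile regions* of $Q$ are defined recursively. The whole space is a region of order $0$. Let $E$ be a region of order $j-1$ with $Q(E)>0$. Let $L(u)$ be the smallest $u$-quantile of $Y_j$ under $Q(\cdot\mid E)$, with $L(0):=-\infty$ and $L(1):=\infty$. For fixed levels $0\le u<v\le1$, the set

$$E\cap\{L(u)<Y_j\le L(v)\}$$

and its complement are regions of order $j$. Thus ordinary prediction intervals are regions of order $1$. The *nominal probability* $Q(E)$ of a region does not depend on the data. The *coverage error* is

$$\Delta_N(\theta):=\sup_E\bigl|P_\theta\bigl((Y_1,\dots,Y_m)\in E\bigr)-Q(E)\bigr|,$$

where the probability refers to both the training and the test labels, and the supremum is over quantile regions. The predictor is *exactly valid* if $\Delta_N\equiv0$.

For random quantities, $Z_N=O(\epsilon_N)$ will mean that, for each $p<\infty$, the $L^p(P_\theta)$ norm of $Z_N/\epsilon_N$ is bounded uniformly for $\theta$ in compact sets. We define $o(\epsilon_N)$ in the same way. For functions of $y$, the notation refers to the supremum over the stated range.

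Write $Q(\mathbf y)$ for the distribution function of $Q$, and put $F_\theta(\mathbf y):=\prod_jF_\theta(y_j\mid w_j)$. The predictor is *regular* if there are random points $\hat\theta=\theta+\delta$ of $\Theta$ such that

$$\delta=O(N^{-1/2}),\qquad \delta=I_N^{-1}S_N+O(N^{-1}),\tag{3}$$

$$Q(\mathbf y)=F_{\hat\theta}(\mathbf y)+N^{-1}b_\theta(\mathbf y)+o(N^{-1}).\tag{4}$$

Equation (4) is required on $([-M,M]\cup\{\infty\})^m$ for every $M$. The function $b$ may be any non-random function that is jointly continuous in $\theta$ and the finite coordinates of $\mathbf y$. Typically $\hat\theta$ is the maximum likelihood estimator, but it need not be a statistic.

### Two transforms of the last label

A *rectangle* is a region of order $m-1$ constructed without complements. Rectangles and their complements will be called *simple*. For a rectangle $E$ with levels $(u_i,v_i)$, $i<m$, define

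$$\alpha_E:=\sum_{i<m}(\mu_{w_i,v_i}-\mu_{w_i,u_i})\prod_{l<m,\ l\ne i}(v_l-u_l)\in\mathcal W,$$

and put $\alpha_{E^c}:=-\alpha_E$. We abbreviate $F_\theta(y\mid w_m)$ to $F$, its density to $f$, and its gradient in $\theta$ to $\dot F$. Let $G$ be the distribution function of $Y_m$ under $Q$.

**Lemma 3.** *Let the predictor be regular, and let $E$ be a simple region of nominal probability $a$. Let $r$ be the probability of $E$ under $P_\theta$ given the training set and the random numbers, and put $H(y):=Q(E\cap\{Y_m\le y\})-aG(y)$. Then, on bounded intervals of $y$,*

$$r-a=-\alpha_E\cdot\delta+O(N^{-1}),\qquad G=F+\dot F\cdot\delta+O(N^{-1}),\qquad NH=k+o(1),$$

*where $k$ is a non-random continuous function of $(\theta,y)$.*

*Proof.* Passing to the complement changes the signs of $r-a$, $\alpha_E$, and $H$, so we may take $E$ to be a rectangle. Fix a compact set of values of $\theta$. Choose $M$ so that the finite true quantiles at the levels of $E$ lie in $(-M,M)$.

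By Markov's inequality, the event that $|\delta|>N^{-1/4}$ or that the remainder in (4) exceeds $N^{-1/2}$ has probability smaller than any power of $N$. We call such events *negligible*. They can be ignored here and below, since all our variables have $L^p$ norms of at most polynomial growth.

By (3) and (4), $Q(\mathbf y)=F_\theta(\mathbf y)+O(N^{-1/2})$. The true densities are bounded away from zero on $[-M,M]$. By induction on the coordinate, each finite endpoint of $E$ is therefore within $O(N^{-1/2})$ of the true quantile at the same level. Let $R(\theta)$ be the probability under $P_\theta$ of the set $E$, held fixed. Then $\partial_\theta R=\alpha_E+O(N^{-1/2})$, and

$$a=R(\hat\theta)+O(N^{-1})=r+\alpha_E\cdot\delta+O(N^{-1}).$$

The expansion of $G$ follows from (4) by Taylor's formula.

Extend $b_\theta$ to products of intervals by inclusion and exclusion. Since $F_{\hat\theta}(\mathbf y)$ is a product, the leading terms in $H$ cancel, leaving

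$$NH(y)=b_\theta(E\cap\{Y_m\le y\})-a\,b_\theta(\{Y_m\le y\})-b_\theta(E)F(y)+o(1).$$

By continuity of $b$, we may replace the endpoints of $E$ by their limits. □

Now let $E_1,\dots,E_J$ be a partition into simple regions with nominal probabilities $a_j>0$. Let $\alpha_j,r_j,H_j,k_j$ be the corresponding quantities, and define

$$\Lambda(\theta,u):=\sum_{j=1}^J\frac1{a_j}V_{\alpha_j}\langle\alpha_j,\mu_{w_m,u}\rangle.$$

This continuous function does not depend on the predictor. We compare the probability integral transforms of $Y_m$ before and after learning which $E_j$ has occurred:

$$U:=G(Y_m),\qquad \tilde U:=G(Y_m)+H_j(Y_m)/a_j\quad\text{on }E_j.$$

Both are uniform when the predictor is exactly valid. More generally, let $\psi$ be smooth, with $\psi(1)=0$ and $\psi'$ compactly supported in $(0,1)$. Since $\psi(t)=-\int\psi'(u)\mathbb I_{\{t<u\}}\,du$, we have

$$\Bigl|\mathbb E_\theta\bigl(\mathbb I_{E_j}\psi(\tilde U)\bigr)-a_j\int_0^1\psi\Bigr|\le\|\psi'\|_1\Delta_N,\qquad
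\Bigl|\mathbb E_\theta\psi(U)-\int_0^1\psi\Bigr|\le\|\psi'\|_1\Delta_N.\tag{5}$$

The following lemma is the main step. Validity to order $1/N$ forces $NH_j$ to estimate a particular function of $\theta$. The error of this estimate is correlated with $r_j$, which produces a bias of order $N^{-2}$ that is the same for all predictors. We average over $\theta$, in the spirit of the auxiliary priors of [3, 6], so that no expansion of $Q$ beyond (4) is needed.

**Lemma 4.** *Let the predictor be regular, let $C\subset\Theta$ be a closed ball, and suppose $N\sup_C\Delta_N\to0$ along a subsequence. Then, along that subsequence, for every smooth $\phi$ supported in the interior of $C$,*

$$N^2\int\phi(\theta)\,\mathbb E_\theta\bigl(\psi(\tilde U)-\psi(U)\bigr)\,d\theta\to-\iint\phi(\theta)\psi'(u)\Lambda(\theta,u)\,du\,d\theta.$$

*Proof.* All error terms are uniform over $C$. Choose $M$ so that $(F(-M),F(M))$ contains the support of $\psi'$ for all $\theta\in C$. Outside a negligible event, monotonicity shows that $F$, $G$, and $G+H_j/a_j$ lie on the same side of that support when $|y|>M$. The integrals in $y$ below may thus be taken over $[-M,M]$.

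Given the training set and the random numbers, $Y_m$ is independent of $E_j$. Taylor's formula gives

$$\mathbb E_\theta\bigl(\mathbb I_{E_j}(\psi(\tilde U)-\psi(U))\bigr)
=\mathbb E_\theta\Bigl[r_j\int\Bigl(\psi'(G)\frac{H_j}{a_j}+\psi''(G)\frac{H_j^2}{2a_j^2}\Bigr)f\,dy\Bigr]+O(N^{-3}).\tag{6}$$

We will use the relations

$$N\,\mathbb E_\theta(\delta\delta^\top)\to g^{-1},\qquad N\,\mathbb E_\theta(r_j-a_j)\to0.\tag{7}$$

The first follows from (3), and the second from the assumption on $\Delta_N$.

We begin by identifying $k_j$. By Lemma 3, expression (6) equals $N^{-1}\int\psi'(F)k_jf\,dy+o(N^{-1})$. By Lemma 3 and (7),

$$\begin{aligned}
\mathbb E_\theta\bigl((\mathbb I_{E_j}-a_j)\psi(U)\bigr)
&=\mathbb E_\theta\Bigl[(r_j-a_j)\int(\psi(G)-\psi(F))f\,dy\Bigr]+o(N^{-1})\\
&=-N^{-1}\int\psi'(F)\,(V_{\alpha_j}F)\,f\,dy+o(N^{-1}).
\end{aligned}$$

The sum of these two expectations is $\mathbb E_\theta(\mathbb I_{E_j}\psi(\tilde U))-a_j\mathbb E_\theta\psi(U)$, which is $o(N^{-1})$ by (5). Since $\psi'$ is arbitrary,

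$$k_j=V_{\alpha_j}F=K_j(\theta,F),\qquad\text{where }K_j(\theta,u):=\langle\alpha_j,\mu_{w_m,u}\rangle.\tag{8}$$

Next we sum (6) over $j$. Because $\sum_jH_j=0$, we can replace $r_j$ by $r_j-a_j$ in the terms linear in $H_j$. In those terms substitute

$$\psi'(G)=\psi'(F)+\psi''(F)\dot F\cdot\delta+O(N^{-1}).$$

By (7) and (8), after multiplication by $N^2$ the middle summand contributes $-a_j^{-1}\int\psi''(F)k_j^2f\,dy+o(1)$, and the last contributes $o(1)$. The quadratic term of (6) contributes $(2a_j)^{-1}\int\psi''(F)k_j^2f\,dy+o(1)$. Hence

$$N^2\,\mathbb E_\theta\bigl(\psi(\tilde U)-\psi(U)\bigr)=\sum_j\frac1{a_j}\int\Bigl(\psi'(F)A_j-\tfrac12\psi''(F)k_j^2\Bigr)f\,dy+o(1),\tag{9}$$

where $A_j(\theta,y):=\mathbb E_\theta\bigl(N(r_j-a_j)\,NH_j(y)\bigr)$.

To evaluate $A_j$, put $V_{j,N}:=NI_N^{-1}\alpha_j$ and $h_{j,N}(\theta,y):=\mathbb E_\theta(NH_j(y))$. By Lemma 3 and (3),

$$N(r_j-a_j)=-V_{j,N}\cdot S_N+O(1),\qquad NH_j-k_j=o(1).$$

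Using (7), then these estimates, then $\mathbb E_\theta S_N=0$ and (2), we obtain

$$\begin{aligned}
A_j&=\mathbb E_\theta\bigl(N(r_j-a_j)(NH_j-k_j)\bigr)+o(1)\\
&=-V_{j,N}\cdot\mathbb E_\theta\bigl(S_N(NH_j-k_j)\bigr)+o(1)\\
&=-V_{j,N}\cdot\partial_\theta h_{j,N}+o(1).
\end{aligned}$$

Here $h_{j,N}\to k_j$ uniformly, and $V_{j,N}\to V_{\alpha_j}$ together with first derivatives. Multiply (9) by $\phi$, integrate by parts in $\theta$, pass to the limit, and integrate by parts again. The effect is to replace $A_j$ by $-V_{\alpha_j}k_j$, with the derivative taken at fixed $y$.

By (8) and the chain rule, $V_{\alpha_j}k_j=V_{\alpha_j}K_j+K_j\partial_uK_j$ at $u=F$. After the substitution $u=F$, the $j$th integral in (9) becomes

$$-\int_0^1\psi'\,V_{\alpha_j}K_j\,du-\frac12\int_0^1\partial_u(\psi'K_j^2)\,du.$$

The last integral is zero, and summation over $j$ completes the proof. □

**Proposition 1.** *Suppose $\dim\mathcal W>d$. There are three test instances, a compact set $C\subset\Theta$, and $c>0$ such that every regular predictor for these instances satisfies*

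$$\liminf_{N\to\infty}N^2\sup_{\theta\in C}\Delta_N(\theta)\ge c.\tag{10}$$

*In the IID case the same holds with two test labels.*

*Proof.* We first show that $\Lambda\not\equiv0$ for some test instances and some partition with $J\le3$. Suppose otherwise, and let $\nu$ be any quantile form.

For $m=3$, take the rectangle with levels $(0,v_1)$ and $(0,v_2)$, where $v_1<1$, together with its complement. This gives $V_\alpha\langle\alpha,\nu\rangle=0$ for

$$\alpha=v_2\mu_{w_1,v_1}+v_1\mu_{w_2,v_2}.$$

The choice $v_2=1$ shows that the identity holds for each single quantile form. Expanding it for general $v_2$ gives the hypothesis of Lemma 2, a contradiction.

In the IID case with $m=2$, omit the instance from the notation. Splitting the range of $Y_1$ at level $u$ gives $V_\alpha\langle\alpha,\nu\rangle=0$ for $\alpha=\mu_u$. Splitting it at two levels $u<v$ then gives the same identity for $\alpha=\mu_v-\mu_u$. Lemma 2 again gives a contradiction.

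So $\Lambda(\theta_0,u_0)\ne0$ for some choice. Let $C\subset\Theta$ be a closed ball centred at $\theta_0$. If the lower limit in (10) is finite, Lemma 4 applies along a subsequence attaining it. Take $\phi$ and $\psi'$ nonnegative with integral one. By (5),

$$\bigl|\mathbb E_\theta(\psi(\tilde U)-\psi(U))\bigr|\le4\Delta_N.$$

Letting $\phi$ and $\psi'$ concentrate at $\theta_0$ and $u_0$ gives (10) with $c=|\Lambda(\theta_0,u_0)|/4$. □

## 4. The models that admit exact prediction

Let $\mathcal M$ be the universal cover of $\mathrm{PSL}_2(\mathbb R)$. It acts on the line by the increasing diffeomorphisms of $t$ that induce Möbius transformations of $\tan(t/2)$.

A *regression system* has the following parameters: a vector $\gamma$; vectors $\beta_z$, indexed by a finite set $Z$ of nonzero vectors of the same dimension as $\gamma$; and elements $M_1,\dots,M_l$ of $\mathcal M$. Any of these may be absent. Each instance $x$ has a known diffeomorphism $T_x$ of $\mathbb R$ and a noise variable $\xi$ with a known distribution, which may depend on $x$. Its label obeys one of the equations

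$$\begin{aligned}
\text{(I)}\quad&T_x(y)=\gamma\cdot z_x+\xi,\\
\text{(II)}\quad&T_x(y)=\beta_{z_x}\cdot v_x+e^{\gamma\cdot z_x}\xi\qquad(z_x\in Z),\\
\text{(III)}\quad&T_x(y)=M_{j_x}(\xi),
\end{aligned}$$

where $z_x$, $v_x$, and $j_x$ are known. Type (I) is linear regression with known scale. The instances of type (II) with a given $z_x$ form a copy of (1).

Each parameter value defines, for each $x$, an increasing map of $\xi$. Under composition of these maps the parameters form a Lie group $\mathcal G$. Our model is an *open part* of the system if some diffeomorphism of $\Theta$ onto an open subset of $\mathcal G$ preserves the distributions of all labels.

We use two classical facts. A finite-dimensional Lie algebra of complete smooth vector fields integrates to an action of a connected Lie group [14]. A faithful transitive smooth action of a connected Lie group on an open interval is smoothly conjugate to the action on $\mathbb R$ of the translations, the increasing affine maps, or $\mathcal M$ (this goes back to Lie; see [9], Section 4.1).

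**Proposition 2.** *The model is an open part of a regression system if and only if $\dim\mathcal W=d$.*

*Proof.* In a regression system the quantile forms are invariant under left translations of $\mathcal G$. The left-invariant one-forms make up a space of dimension $\dim\mathcal G$. With Lemma 1, this proves one direction.

Now suppose $\dim\mathcal W=d$. By Lemma 1, evaluation at any $\theta$ is a bijection from $\mathcal W$ to $\mathbb R^d$. Let $\mathfrak g$ consist of the vector fields $X$ on $\Theta$ for which $\alpha\cdot X$ is constant for every $\alpha\in\mathcal W$. This space has dimension $d$ and spans every tangent space. For $X\in\mathfrak g$, regard $X_x(u):=\mu_{x,u}\cdot X$ as a vector field on $(0,1)$. Then

$$XF_\theta(y\mid x)=X_x\bigl(F_\theta(y\mid x)\bigr).$$

Applying this twice gives $\mu_{x,u}\cdot[X,\tilde X]=[X_x,\tilde X_x](u)$. Thus $\mathfrak g$ is a Lie algebra, and the maps $X\mapsto X_x$ are homomorphisms whose kernels have trivial intersection.

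Along an integral curve $\theta(s)$ of $X$,

$$F_{\theta(s)}(\cdot\mid x)=\exp(sX_x)\circ F_{\theta(0)}(\cdot\mid x).\tag{11}$$

The flow of $X_x$ therefore exists for a common interval of time at all points of $(0,1)$, so $X_x$ is complete. The fields $X_x$, $X\in\mathfrak g$, have no common zero $u$, since $q_\theta(u\mid x)$ would then be constant. They generate a transitive action. Consequently there is a diffeomorphism $\tau_x:(0,1)\to\mathbb R$ such that, in the coordinate $t=\tau_x(u)$, they form one of the algebras

$$\operatorname{span}\{\partial_t\},\qquad \operatorname{span}\{\partial_t,t\partial_t\},\qquad \operatorname{span}\{\partial_t,\cos t\,\partial_t,\sin t\,\partial_t\}\cong\mathfrak{sl}_2(\mathbb R).$$

Assign $x$ to type (I), (II), or (III) accordingly. It remains to see how different instances fit together.

Take a Levi decomposition $\mathfrak g=\mathfrak s+\mathfrak r$, with $\mathfrak s$ semisimple and $\mathfrak r$ the radical. The homomorphisms of types (I) and (II) vanish on $\mathfrak s$, and those of type (III) vanish on $\mathfrak r$. Hence $[\mathfrak s,\mathfrak r]=0$. Each homomorphism of type (III) is an isomorphism on one simple ideal of $\mathfrak s$ and vanishes on the others, and every simple ideal occurs in this way. Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is induced by an element of $\mathcal M$, possibly composed with $t\mapsto-t$. By changing $\tau_x$, we can thus make all instances that use the same ideal use the same isomorphism. This accounts for $M_1,\dots,M_l$.

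For $X\in\mathfrak r$, write $X_x=\chi_x(X)\partial_t$ in type (I) and $X_x=(c_x(X)+\chi_x(X)t)\partial_t$ in type (II). Then $\chi_x$ vanishes on commutators, and

$$c_x([X,\tilde X])=c_x(X)\chi_x(\tilde X)-c_x(\tilde X)\chi_x(X).\tag{12}$$

Let $\mathfrak n\supseteq[\mathfrak r,\mathfrak r]$ be the common kernel of the $\chi_x$ in $\mathfrak r$. For $x$ of type (II), equation (12) shows that $c_x|_{\mathfrak n}$ is nonzero and that

$$c_x([X,\tilde X])=\chi_x(\tilde X)c_x(X)\qquad(X\in\mathfrak n,\ \tilde X\in\mathfrak r).$$

So $c_x|_{\mathfrak n}$ is a common eigenvector, with eigenvalue $\chi_x\neq0$, for the action of $\mathfrak r$ on $\mathfrak n^*$. These eigenvectors separate the points of $\mathfrak n$ and hence span $\mathfrak n^*$. It follows that the $\chi_x$ of type (II) form a finite set $Z$, and that $\mathfrak n=\bigoplus_{z\in Z}\mathfrak n_z$ with $c_x$ vanishing on $\mathfrak n_z$ unless $z=\chi_x$.

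Choose $B\in\mathfrak r$ with $z(B)\ne0$ for all $z\in Z$. For each instance of type (II), shift the origin of $t$ so that $c_x(B)=0$; this does not change $c_x|_{\mathfrak n}$. The map $X\mapsto[X,B]$ sends $\mathfrak r$ into $\mathfrak n$ and is invertible on $\mathfrak n$. Hence $\mathfrak r=\mathfrak a\oplus\mathfrak n$, where $\mathfrak a$ is its kernel. By (12), every $c_x$ vanishes on $\mathfrak a$. The families $(X_x)_x$ are therefore exactly the infinitesimal transformations of a regression system with $\gamma\in\mathfrak a$, $\beta_z\in\mathfrak n_z$, $z_x=\chi_x|_{\mathfrak a}$, and $v_x$ the restriction of $c_x$ to $\mathfrak n_{\chi_x}$. Its group $\mathcal G$ has dimension $d$ and acts faithfully.

Finally, fix $\theta_0$ and put $T_x:=\tau_x\circ F_{\theta_0}(\cdot\mid x)$. Any $\theta$ can be reached from $\theta_0$ along finitely many integral curves of fields in $\mathfrak g$. By (11), there is $h(\theta)\in\mathcal G$ such that

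$$\tau_x\circ F_\theta(\cdot\mid x)=h(\theta)_x^{-1}\circ T_x\qquad\text{for all }x.$$

Under $P_\theta$, the variable $\xi:=\tau_x(F_\theta(y\mid x))$ has a fixed distribution, and $T_x(y)=h(\theta)_x(\xi)$. The map $h$ is injective because the model is identifiable. It is a local diffeomorphism by (11), applied to a basis of $\mathfrak g$. □

**Remark 1.** Constant quantiles were excluded only to obtain transitivity. If they are present, they cut the line into intervals of known probability, and the argument applies to each interval separately. For instance, $N(0,\sigma^2)$ has two half-lines, on each of which $\log|y|$ is of type (I).

The next proposition is the construction of [13], applied to $\mathcal G$.

**Proposition 3.** *An open part of a regression system has an exactly valid predictor for any test instances and all sufficiently large $N$.*

*Proof.* The group acts on the labels through the transformations $T_x$, by increasing maps. We first construct an equivariant estimator $\tilde h\in\mathcal G$, defined almost surely. By Lemma 1, in every tail of the training sequence the $z_x$ span the space of $\gamma$, the $v_x$ with $z_x=z$ span the space of $\beta_z$, and every $M_j$ occurs. Thus the following steps are possible for large $N$.

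For each $z\in Z$, estimate $\beta_z$ by least squares and $\gamma\cdot z$ by the logarithm of the residual norm. For instances of type (I), estimate $\gamma\cdot z_x$ by $T_x(y)$. Solve for $\gamma$ using a basis chosen among the $z_x$. For each $j$, take three transformed labels $t_1,t_2,t_3$ governed by $M_j$. Estimate $M_j$ by the unique element that sends $0$ to $t_1$ and sends $\{2\pi/3,4\pi/3\}$ onto $\{t_2,t_3\}$ modulo $2\pi$.

Apply $\tilde h^{-1}$ to all training and test labels. By equivariance, the resulting normalized labels have a joint distribution free of $\theta$. Let $Q$ be the image under $\tilde h$ of the conditional distribution of the normalized test labels given the normalized training labels. Its marginals are mixtures of continuous distributions and so are continuous. Increasing maps carry quantile regions to quantile regions. Each region therefore has its nominal coverage, even conditionally on the normalized training labels. □

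This predictor is the Bayesian predictor for the right Haar prior on $\mathcal G$ [7]. It is regular whenever the whole system satisfies the conditions of Appendix A. Propositions 1–3 now give our main result.

**Theorem 1.** *For a model and training instances as in Section 2, exactly one of the following holds.*

*(a) $\dim\mathcal W=d$. The model is an open part of a regression system, and the pivotal predictor is exactly valid for all sufficiently large $N$.*

*(b) $\dim\mathcal W>d$. The model is not an open part of a regression system, and there are three test instances (two in the IID case) for which every regular predictor satisfies (10). In particular, no regular predictor for them is exactly valid for infinitely many $N$.*

## 5. Examples

The space $\mathcal W$ is usually easy to compute. In the first three examples the training instances are assumed to satisfy the information condition of Section 2.

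Consider nonlinear regression, $y=\eta(x,\beta)+\sigma\xi$, where $\beta$ has $K$ components and $\xi$ has a known density $p$ with quantiles $\xi_u$. Then

$$\mu_{x,u}=-p(\xi_u)\,\frac{d\eta(x,\beta)+\xi_u\,d\sigma}{\sigma}.$$

Hence $\dim\mathcal W=K+1$ exactly when the functions $\eta(x,\cdot)$ span a $K$-dimensional space modulo constants. Case (a) thus occurs only if the model is linear after reparameterization, up to a known offset.

Next let the noise in (1) depend on a further unknown parameter. In case (a), for $x\ne0$, the fields $(\partial_{\theta_i}F_\theta/f_\theta)\partial_y$ span a copy of one of the three algebras of Section 4. This copy contains $\partial_y$ and $y\partial_y$. Type (III) is impossible, because each of its two-dimensional subalgebras has a common zero. So the algebra is $\operatorname{span}\{\partial_y,y\partial_y\}$, and the further parameter can change only location and scale. In particular, regression with Student noise is in case (a) when the number of degrees of freedom is known, as in [13], and in case (b) when it is unknown.

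For two Gaussian samples with a common mean $\beta$ and unrelated variances, $\mathcal W$ contains the independent forms $d\beta/\sigma_1$, $d\beta/\sigma_2$, $d\sigma_1/\sigma_1$, and $d\sigma_2/\sigma_2$. Since $d=3$, this is case (b).

### The role of the assumptions

Efficiency cannot be dropped. The IID model $N(\theta,e^\theta)$ is in case (b), but the Student predictor for the full Gaussian family is exactly valid in it. That predictor ignores the link between the mean and the variance.

More than one test label is needed. In the exponential family with density proportional to $\exp(\theta y-y^4)$, conditioning on the sum of all $N+1$ labels gives exact prediction limits for one label, as in [5]. This family is not a transformed location family [12]. The limits can be shown to be regular by a local Edgeworth expansion; we do not use this and omit the calculation.

The known condition of order $1/N$ does not detect the group. By [6, 16], a prior $\pi$ removes the $1/N$ term of the error for one label when $\operatorname{div}(\pi g^{-1}\mu_u)=0$ for all $u$. Take the symmetric sinh-arcsinh family [10],

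$$y=\theta_1+\sinh(e^{\theta_2}\operatorname{arsinh}\xi),\qquad\xi\sim N(0,1).$$

Here $g$ is diagonal by symmetry, and neither $g$ nor $\mu_u$ depends on $\theta_1$. The second component of $\mu_u$, and hence $g_{22}$, does not depend on $\theta$ at all. So the flat prior solves the equation. But $\mu_u+\mu_{1-u}$ is a nonzero constant multiple of

$$\frac{e^{-\theta_2}\,d\theta_1}{\cosh(e^{\theta_2}\operatorname{arsinh}\xi_u)},$$

and these forms span an infinite-dimensional space. This is a two-parameter example of the kind sought in [16], Section 3.

Finally, (10) concerns exact coverage of regions obtained from one joint predictive distribution. It does not exclude conservative regions, or regions calibrated separately from one another. We have not proved a matching upper bound.

## 6. Implications for on-line prediction

In [13], prediction intervals are called *strong* if their errors are independent and have the nominal probabilities. Suppose that, after training, the test labels arrive one at a time and the predictor learns only whether each interval was correct. It conditions $Q$ on this information and takes the next interval between two quantiles. For two test labels, exact validity says precisely that these intervals are strong for every choice of levels, including the choice of the whole line as the first interval.

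**Corollary 1.** *In the IID case, suppose a regular predictor gives strong prediction intervals in this sense for two test labels and infinitely many $N$. Then $d\le3$, and after a monotone transformation the model is an open part of a location family, a location-scale family, or a Möbius family.*

*Proof.* Case (a) of Theorem 1 holds. With a single instance, $\mathfrak g$ is isomorphic to one of the three algebras in the proof of Proposition 2. □

Theorem 1 does not settle the protocol in which every label is revealed before the next is predicted. In particular, we do not know whether a Bayesian predictor that gives strong prediction intervals in that protocol must come from a regression system.

## A. Bayesian predictors are regular

We check that the usual conditions for Laplace's method imply (3) and (4). Theorem 1 then gives a converse to the exact matching property of right Haar priors [15].

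**Proposition 4.** *Let the sequence of training instances be periodic. Let $\pi$ be a smooth positive prior density, possibly improper, whose posterior is proper for large $N$. Suppose that, on each compact set of values of $\theta$:*

*(i) for some $\eta>0$ and each training instance $x$, the derivatives of $\log f_\vartheta(y\mid x)$ in $\vartheta$ of orders one to four have suprema over $|\vartheta-\theta|\le\eta$ that are $O(1)$;*

*(ii) for every $\eta>0$, the posterior probability of $|\vartheta-\theta|>\eta$ is $O(N^{-2})$.*

*Then the Bayesian predictor is regular for any test instances.*

*Proof.* Let $\ell$ be the log-likelihood. By (i) and Rosenthal's inequality,

$$S_N=O(N^{1/2}),\qquad \partial^2\ell(\theta)/N=-g+O(N^{-1/2}),\qquad \partial^3\ell(\theta)/N=\kappa(\theta)+O(N^{-1/2}),$$

where $\kappa$ is non-random and continuous. Outside a negligible event, the third and fourth derivatives of $\ell/N$ are bounded by a constant on the ball $|\vartheta-\theta|\le\eta$. After decreasing $\eta$, we may assume that $-\partial^2\ell/N$ is uniformly positive definite there and that $\ell$ has an interior maximum $\hat\theta=\theta+O(N^{-1/2})$. Expanding $\partial\ell(\hat\theta)=0$ gives (3). On the negligible event put $\hat\theta:=\theta$.

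Put $\hat g:=-\partial^2\ell(\hat\theta)/N$ and $\hat\kappa:=\partial^3\ell(\hat\theta)/N$. These differ from $g$ and $\kappa$ by $O(N^{-1/2})$. In the variable $s=\sqrt N(\vartheta-\hat\theta)$, the posterior density on the ball is proportional to

$$e^{-s\cdot\hat gs/2}\Bigl(1+N^{-1/2}\bigl(\tfrac16\hat\kappa[s,s,s]+s\cdot\partial\log\pi(\hat\theta)\bigr)\Bigr)+\rho_N(s).$$

By Taylor's formula and uniform concavity, $|\rho_N(s)|\le c_1N^{-1}(1+|s|^6)e^{-c_2|s|^2}$ for positive constants $c_1,c_2$.

It follows that, on the ball, the first posterior moment of $\vartheta-\hat\theta$ is $e(\theta)/N+O(N^{-3/2})$ for a non-random continuous function $e$. The second moment is $g^{-1}/N+O(N^{-3/2})$, and the third absolute moment is $O(N^{-3/2})$. Expanding $F_\vartheta(\mathbf y)$ about $\hat\theta$ and using (ii), we obtain (4) with

$$b_\theta(\mathbf y)=e(\theta)\cdot\partial_\theta F_\theta(\mathbf y)+\tfrac12\operatorname{tr}\bigl(g^{-1}\partial_\theta^2F_\theta(\mathbf y)\bigr).\qquad\square$$
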